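# GLOBAL IDENTIFIABILITY OF ALL FULL-RANK PYRAMIDAL NETWORKS WITH A POLYNOMIAL ACTIVATION OF DEGREE AT LEAST FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a deep network *full-rank* if the weight matrices feeding its hidden layers have independent rows and every hidden neuron has a nonzero outgoing weight. Its widths are then nonincreasing up to the last hidden layer. We prove that if all hidden neurons use one polynomial activation of degree at least four, then every full-rank network is determined by its function, up to neuron permutations and affine symmetries of the activation. Neither the weights nor the activation need be generic. The depth is arbitrary, biases are allowed, and one output suffices. Over $\mathbb C$ the result is sharp: a nonlinear polynomial activation admits a non-identifiable full-rank network exactly when it is affinely equivalent to $t^2$ or $t^3$. The proof recovers each layer from the complex reflections that preserve a form.

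## 1. Introduction

A polynomial neural network alternates affine maps with a polynomial $\sigma$ applied to each coordinate. One can reorder the neurons of a hidden layer, or move an affine symmetry of $\sigma$ across a neuron, without changing the function. For $\sigma=t^r$ these operations are known as multihomogeneity [7]. A parameter is *identifiable* if they produce its whole fiber.

Most identifiability theorems concern generic weights and $\sigma=t^r$. Finkel, Rodriguez, Wu, and Yahl treat degrees quadratic in the width [4]. Usevich, Borsoi, Dérand, and Clausel show that generic fibers consist of finitely many orbits for nonincreasing widths [13, Corollary 16]. Massarenti and Mella obtain one orbit when there are at least two outputs and each degree is at least twice the corresponding width minus one [12, Theorem B]. The paper [1] obtains one orbit at all degrees at least two, for constant hidden width $d$ and at least $d$ inputs and outputs.

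Such theorems do not decide whether a given network is identifiable. The distinction is real, since invertible weight matrices can produce collisions [13, Example 41], and collisions can create singularities of the neurovariety [6]. Results for all nondegenerate weights of a deep network require a large degree. Kohn, Marchetti, Shabir, Shahverdi, and Wang handle monomials of degree quadratic in the width [9, Appendix A]. Chang and Hendi, proving conjectures from [8], handle bias-free networks of width at most $D$ whose activation is a *generic* polynomial vanishing at zero, of degree

$$r\ge 10D^2-9D+4$$

[3, Theorem 1.4]. These two results allow arbitrary widths.

The discussion in [1, Section 5] names three obstacles to its method: nongeneric weights, fewer outputs than hidden neurons, and activations that are not powers. We overcome all three for pyramidal networks, and determine exactly which activations permit this.

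We work over $\mathbb C$. A parameter with weight matrices $W_1,\dots,W_L$ is *full-rank* if $W_1,\dots,W_{L-1}$ have full row rank and $W_2,\dots,W_L$ have no zero column. Such parameters exist precisely when $d_0\ge\dots\ge d_{L-1}$, with no condition on the output width $d_L$. Two polynomials are *affinely equivalent* if they differ by invertible affine maps applied before and after.

**Theorem 1.1** (Every full-rank fiber)**.** *Let $\sigma\in\mathbb C[t]$ have degree at least two, and consider networks with biases in which every hidden neuron has activation $\sigma$. The following are equivalent.*

1. *In every architecture, the fiber through every full-rank parameter is a single orbit under neuron permutations and affine symmetries of $\sigma$.*
2. *The polynomial $\sigma$ is not affinely equivalent to $t^2$ or $t^3$.*

*In particular, the first statement holds for every polynomial of degree at least four.*

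The fiber is taken among all parameters of the architecture, of any rank. Thus a width-independent degree bound and a rank computation certify identifiability, even for a scalar output. The implication (2)⇒(1) includes real networks and bias-free networks.

The argument of [1] starts from the outputs and needs them to span the last hidden layer. Ours starts from the inputs. Let $\sigma_r$ denote the coordinatewise $r$th power. A *reflection* is a linear map of finite order whose fixed space is a hyperplane, its *mirror*. An eigenvector outside the mirror is a *root*. A neuron with activation $t^r$ gives a reflection of order $r$ that preserves the function, and the following statement says that there are no others.

**Theorem 1.2** (Reflection rigidity)**.** *Let $r\ge4$ and $L\ge2$, and let*

$$F=W_L\circ\sigma_r\circ\dots\circ W_2\circ\sigma_r:\mathbb C^{d}\to\mathbb C,$$

*where $W_2,\dots,W_L$ are surjective and have no zero column. Every reflection of order $r$ preserving $F$ is diagonal. Consequently, every linear symmetry of $F$ is a monomial matrix.*

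For $r\ge6$ this reduces to the classical fact that reflections of such an order in a finite group commute [2, 10]. Reflections preserving plane curves have been studied under the name of quasi-Galois points [5]. Most of our work concerns degrees four and five, and cubics that are not cubes. There a competing layer would force a polyhedral symmetry, which we follow through the network until it becomes impossible.

Section 2 fixes notation, and Section 3 proves Theorem 1.2. Section 4 deduces identifiability. Section 5 exhibits the two exceptional activations and explains what remains open.

## 2. Polynomial networks and their symmetries

Fix an architecture $(d_0,\dots,d_L)$ with $L\ge2$. A parameter is a tuple $\theta=(T_1,\dots,T_L)$ of affine maps $T_\ell(x)=W_\ell x+b_\ell$, where $W_\ell\in\mathbb C^{d_\ell\times d_{\ell-1}}$. Its function is

$$p_\theta:=T_L\circ\sigma\circ\dots\circ T_2\circ\sigma\circ T_1 .$$

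An *affine symmetry* of $\sigma$ is a pair $(\alpha,\beta)$ of affine automorphisms of $\mathbb C$ with $\sigma\circ\alpha=\beta\circ\sigma$. Choose one at each neuron of a hidden layer $\ell$, and choose a permutation matrix $P$. The replacements

$$T_\ell\longmapsto P\circ\alpha\circ T_\ell,\qquad T_{\ell+1}\longmapsto T_{\ell+1}\circ\beta^{-1}\circ P^{-1}\tag{1}$$

preserve $p_\theta$. By an *orbit* we mean an orbit of the group they generate. For $\sigma=t^r$ the maps $\alpha$ are the rescalings.

For a form $F$ as in Theorem 1.2, with any $r\ge2$, put

$$G_L(t):=t,\qquad G_\ell(z):=G_{\ell+1}\big(W_{\ell+1}\sigma_r(z)\big)\quad(1\le\ell<L),$$

so that $F=G_1$. We call these *network forms*. Rescaling or permuting the variables gives another network form. For $\ell<L$, the form $G_\ell$ is invariant under the group $D$ generated by the reflections $s_i$ that multiply the coordinate $z_i$ by $e^{2\pi\sqrt{-1}/r}$. We write $e_i$ for the coordinate vectors. A polynomial $G$ is *concise* if $\partial_vG\ne0$ for every vector $v\neq0$.

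**Lemma 2.1** (Conciseness)**.** *Every network form is concise.*

*Proof.* Use descending induction on $\ell$. The space $\{v:\partial_vG_\ell=0\}$ is $D$-stable, so it is spanned by coordinate vectors. Suppose it contains $e_i$, and let $w$ be the $i$th column of $W_{\ell+1}$. Then

$$rz_i^{r-1}(\partial_wG_{\ell+1})\big(W_{\ell+1}\sigma_r(z)\big)=0 .$$

Since $W_{\ell+1}\circ\sigma_r$ is surjective, $\partial_wG_{\ell+1}=0$. Hence $w=0$, which is excluded. □

## 3. Reflection rigidity

Throughout this section $r\ge3$, and $F=G_1,\dots,G_L$ are network forms.

**Lemma 3.1** (Finiteness)**.** *The reflections of order $r$ that preserve $F$ generate a finite group.*

*Proof.* The Lie algebra of the linear symmetry group of $F$ is stable under conjugation by $D$. Since $r\ge3$, the off-diagonal matrix units have distinct nontrivial $D$-characters. None of them lies in the Lie algebra, because $z_j\partial_iF\ne0$. Hence the identity component of the symmetry group is a diagonal torus $T$.

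A reflection $s$ of order $r$ preserving $F$ permutes the weight spaces of $T$. On a cycle of $c\ge2$ weight spaces, its spectrum would contain $1$ and be stable under multiplication by $c$th roots of unity. This is impossible, since $s$ has only one eigenvalue different from $1$, and that eigenvalue is not $-1$.

The group generated by these reflections therefore preserves each weight space, with determinant an $r$th root of unity on it. So it meets $T$ in a finite subgroup, and that subgroup has finite index. □

This finite group preserves a Hermitian inner product. The coordinate axes are orthogonal, so after rescaling we may use the standard one.

We recall the classification of finite subgroups of $\mathrm{PGL}_2(\mathbb C)$ [10]. Each acts on $\mathbb P^1$ as a rotation group of the sphere, and is cyclic, dihedral, or *polyhedral*. The polyhedral groups have the following orbit sizes:

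- tetrahedral: $4,6,12$;
- octahedral: $6,8,12,24$, with only one orbit of size $8$;
- icosahedral: $12,20,30,60$.

**Lemma 3.2** (Polyhedral pairs)**.** *Let $s'$ be a nondiagonal reflection of order $r$ preserving $F$, with unit root $v$, and let $v_i\ne0$. Then $\langle s_i,s'\rangle$ acts on $\operatorname{span}(e_i,v)$ with polyhedral projective image, and fixes the orthogonal complement pointwise. In particular, $r\le5$. For $r=4$ the image is octahedral, and for $r=5$ it is icosahedral. In these two cases $v$ has exactly two nonzero coordinates, of equal modulus when $r=4$.*

*Proof.* We have $0<|v_i|<1$. Thus $s_i$ and $s'$ induce rotations of order $r\ge3$ about different axes, which excludes cyclic and dihedral groups.

If $\vartheta$ is the spherical angle between $[e_i]$ and $[v]$, then $|v_i|^2=(1+\cos\vartheta)/2$. For $r=4$ we have $\cos\vartheta=0$, and for $r=5$ we have $\cos\vartheta=\pm1/\sqrt5$. Since $\sum_i|v_i|^2=1$, there are exactly two nonzero terms. □

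We now track such a symmetry through the layers. Let $r\in\{3,4,5\}$. Fix a finite group $\Gamma\subset\mathrm{GL}_2(\mathbb C)$ with polyhedral projective image, octahedral if $r=4$.

A *splitting* of $G_\ell$ is a decomposition $\mathbb C^{d_\ell}=A\oplus B$ with $\dim A=2$, together with a map $\varphi:\mathbb C^2\to A$, subject to two conditions:

- $\varphi$ is a composition of linear isomorphisms and copies of $\sigma_r:\mathbb C^2\to\mathbb C^2$;
- for every $b\in B$, the polynomial $X\mapsto G_\ell(\varphi(X)+b)$ is $\Gamma$-invariant.

Let $\mathcal P$ be the span of these polynomials. Expanding $G_\ell$ in monomials in linear coordinates on $B$ gives forms on $A$, which we call its *coefficients*. Their pullbacks by $\varphi$ span $\mathcal P$.

The splitting is *aligned* if $A$ and $B$ are spanned by coordinate vectors. It is *degenerate* if any two elements of $\mathcal P$ are algebraically dependent. Note that $G_L$, a function of one variable, has no splitting.

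**Lemma 3.3** (Counting zeros)**.** *For a nonzero linear form $\lambda$ on $A$, the zero set of $\lambda\circ\varphi$ in $\mathbb P^1$ is not $\Gamma$-stable.*

*Proof.* Every fiber of $\sigma_r:\mathbb P^1\to\mathbb P^1$ has $1$ or $r$ points. So the number of distinct zeros of $\lambda\circ\varphi$ is $1$ modulo $r-1$. For $r=3,5$ this number is odd, whereas all polyhedral orbits have even size. For $r=4$, a union of octahedral orbits has size $0$ or $2$ modulo $3$. □

**Lemma 3.4** (Propagation)**.** *Let $(A,B,\varphi)$ be an aligned splitting of $G_\ell$, and put $W:=W_{\ell+1}$. Then $(WA,\,WB,\,W\circ\sigma_r\circ\varphi)$ is a splitting of $G_{\ell+1}$ with the same space $\mathcal P$.*

*Proof.* Put $H:=G_{\ell+1}\circ W$. Since $\sigma_r$ maps $A$ onto $A$ and $B$ onto $B$, the polynomials $H(\sigma_r\varphi(X)+b)$ span $\mathcal P$. As $W$ is surjective, it suffices to show that $\ker W\subseteq B$.

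Suppose $a+b\in\ker W$ with $0\neq a\in A$ and $b\in B$. Then $\partial_aH=-\partial_bH$, so the span of the coefficients of $H$ is stable under $\partial_a$. By Lemma 2.1 this span contains nonconstant forms. Let $P$ be one of least degree.

Then $\partial_aP$ is constant, so $P$ is linear or $\partial_aP=0$. In either case $P$ is a power of a linear form. Its pullback by $\sigma_r\circ\varphi$ is $\Gamma$-invariant, contrary to Lemma 3.3. □

**Proposition 3.5** (Nondegeneracy)**.** *No splitting of a network form is degenerate.*

*Proof.* We show that a degenerate splitting of $G:=G_\ell$ is aligned. Lemma 3.4 then propagates it to $G_L$, which is impossible.

Suppose a coordinate $z:=z_i$ vanishes on neither $A$ nor $B$, and put $e:=e_i$. Choose a basis $a_0,a_1$ of $A$ with $z(a_0)=0$ and $z(a_1)=1$. Any two coefficients have zero Jacobian, and $G$ is concise. Therefore

$$R:=\frac{\partial_{a_1}G}{\partial_{a_0}G}=\frac{\partial_{a_1-e}G}{\partial_{a_0}G}+\frac{\partial_eG}{\partial_{a_0}G}\tag{2}$$

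is a rational function of the $A$-component alone.

Expand in powers of $z$ over the field generated by the other coordinates. Since $G$ is a polynomial in $z^r$, the two summands in (2) have exponents congruent to $0$ and $-1$ modulo $r$, respectively. Because $r\ge3$, there is no term $z^1$.

The hyperplane $z=0$ projects onto $A$, since $z|_B\ne0$. Thus $R$ has no pole along it, and $\partial_eR$ vanishes on it. But $\partial_eR$ also depends only on the $A$-component, so $\partial_eR=0$. The second summand in (2) is then zero, which contradicts conciseness.

Hence each coordinate vanishes on $A$ or on $B$, and the splitting is aligned. □

Degree four needs one more step.

**Lemma 3.6** (Alignment in degree four)**.** *Let $r=4$, and suppose that $\Gamma$ contains $\gamma:(x,y)\mapsto(\sqrt{-1}\,x,y)$. Let $(A,B,\varphi)$ be a splitting of a network form $G$ whose linear symmetries are all monomial. Suppose that $A$ has linear coordinates $m,n$ such that*

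*(a) $m\circ\varphi$ is odd in $x$ and has a simple zero at $x=0$, while $n\circ\varphi$ is even in $x$ and has no zero there;*

*(b) neither $m\circ\varphi$ nor $n\circ\varphi$ is an eigenvector of $\gamma$.*

*Then the splitting is aligned. After rescaling $m,n$ and rescaling and permuting the coordinates, $z_1=n+m$ and $z_2=n-m$ on $A$.*

*Proof.* Extend $m,n$ by zero on $B$, and extend linear coordinates on $B$ by zero on $A$.

*Step 1: a formal substitution.* Let $\bar m$ collect the terms of $m\circ\varphi$ whose exponent of $x$ is $1$ modulo $4$. Let $\bar n$ collect the terms of $n\circ\varphi$ whose exponent of $x$ is $0$ modulo $4$. Then $\gamma$ fixes $\bar n$ and multiplies $\bar m$ by $\sqrt{-1}$, and $\bar m/\bar n$ is a local parameter of $\mathbb P^1$ at $x=0$. By (a) and (b),

$$m\circ\varphi=\bar m\big(1+c(\bar m/\bar n)^p+\cdots\big),\qquad n\circ\varphi=\bar n\big(1+c'(\bar m/\bar n)^q+\cdots\big),$$

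where $cc'\ne0$ and $p\equiv q\equiv2\pmod4$. Using these same series, let $\Theta$ be the substitution

$$m\mapsto m\big(1+c(m/n)^p+\cdots\big),\qquad n\mapsto n\big(1+c'(m/n)^q+\cdots\big)$$

that fixes the coordinates on $B$. The pullbacks of the coefficients are $\gamma$-invariant, so

$$\text{every exponent of }m\text{ in }\Theta G\text{ is divisible by }4.\tag{3}$$

Invariance under $\gamma^2$ shows that $m\mapsto-m$, with $n$ and $B$ fixed, is a linear symmetry of $G$. It is a monomial reflection of order two. So it either changes the sign of one coordinate or, after rescaling, exchanges two coordinates.

*Step 2: a sign change is impossible.* In this case $D$-invariance puts every coefficient in $\mathbb C[m^4,n]$. By Proposition 3.5, two coefficients are algebraically independent. A ratio of suitable powers of them is a nonconstant function $\Phi\in\mathbb C(\tau^4)$, where $\tau:=m/n$. By (3), $\Phi(\Theta\tau)$ is a Laurent series in $\tau^4$.

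Let $\tau^{4h}$ be the first nonconstant term of $\Phi$. If $\Theta\tau$ had a least exponent $k\not\equiv1\pmod4$, then $\Phi(\Theta\tau)$ would contain $\tau^{4h+k-1}$, which it cannot. Hence $\gamma$ multiplies $(m\circ\varphi)/(n\circ\varphi)$ by $\sqrt{-1}$. These two forms are coprime, so each is an eigenvector of $\gamma$, contrary to (b).

*Step 3: a transposition.* We may now write

$$z_1=w+m,\qquad z_2=w-m,\qquad z':=(z_3,z_4,\dots).$$

The forms $w,z'$ span the same space as $n$ and the coordinates on $B$. Write $n=\kappa w+n_0(z')$. Let $a\in A$ satisfy $m(a)=0$ and $n(a)=1$, and put $a_w:=w(a)$ and $a':=z'(a)$.

Suppose first that $n_0=0$. Then $B=\{z_1=z_2=0\}$. For $j\ge3$, regard $G(\varphi(X)+b)$ as a polynomial in $t:=z_j(b)$, of degree $k>0$. It is a polynomial in $\big(t+z_j(a)\,n\circ\varphi\big)^4$. The ratio of its coefficients of $t^{k-1}$ and $t^k$ is therefore $kz_j(a)\,n\circ\varphi$. This ratio is $\Gamma$-invariant, so Lemma 3.3 gives $z_j(a)=0$. Thus $a'=0$, and the conclusion of the lemma follows.

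*Step 4: the case $n_0\ne0$ is impossible.* The substitution $\Theta$ translates $(w,z')$ by

$$(c'm^qn^{1-q}+\cdots)(a_w,a').$$

If $a_w=0$, we first make a reduction. Then $n_0(a')=1$, and we can change the coordinates $z'$ linearly to $(n_0,z'')$ with $z''(a')=0$. Since $\Theta$ fixes $z''$, property (3) holds for the coefficient in $G$ of each monomial in $z''$. Replace $G$ by one such coefficient that involves $m$ or $w$. It is a form in $m,w,n_0$, of some degree $N$.

In either case write $G=\sum_jg_j$, with $g_j$ homogeneous of degree $j$ in $(m,w)$. Each $g_j$ is a polynomial in $z_1^4,z_2^4,z'$, so $4\mid j$. Fix the least $j>0$ with $g_j\ne0$. Over $\mathbb C(z')$,

$$g_j\text{ is neither a monomial in }m,w\text{ nor of the form }\mu m^j+\nu w^j.\tag{4}$$

Indeed, the zero set of a mixed monomial is not stable under $z_1\mapsto\sqrt{-1}\,z_1$. In $\mu m^j+\nu w^j$, the coefficients of $z_1^{j-1}z_2$ and $z_1^{j-2}z_2^2$ are nonzero multiples of $\nu-\mu$ and $\nu+\mu$, and both would have to vanish.

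Expand $\Theta G-G$ in $\mathbb C(z')[[m,w]]$, and let *order* mean total degree in $(m,w)$. The relevant terms are

$$\begin{aligned}
E_0&:=c'n_0^{1-q}m^q\,\partial_{a'}g_0 &&\text{of order }q,\\
E_1&:=c\,n_0^{-p}m^{p+1}\,\partial_mg_j &&\text{of order }j+p,\\
E_2&:=c'a_wn_0^{1-q}m^q\,\partial_wg_j &&\text{of order }j+q-1,\\
E_3&:=c'n_0^{1-q}m^q\,\partial_{a'}g_j &&\text{of order }j+q.
\end{aligned}$$

The series $\Theta g_0-g_0$ is zero or has leading term $E_0$. If $E_0\ne0$ and $q<j$, then $E_0$ is the part of $\Theta G$ of order $q$, contrary to (3). So $E_0=0$ or $q>j$. It follows that $g_j$ is the part of $\Theta G$ of order $j$, and hence that $g_j\in\mathbb C[m^4,w,z']$. Every exponent of $m$ in $E_0,\dots,E_3$ is therefore $2$ modulo $4$.

By (4), $E_1\ne0$. The remaining contribution $\sum_{k\ge j}(\Theta g_k-g_k)$ behaves as follows.

- If $a_w\ne0$, then $E_2\ne0$ by (4). The contribution is $E_1+E_2$ plus terms of order greater than $j+\min(p,q-1)$.
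- If $a_w=0$ and $N>j$, then $E_3\ne0$, because $g_j$ is $n_0^{N-j}$ times a form in $m,w$. The contribution is $E_1+E_3$ plus terms of order greater than $j+\min(p,q)$.
- If $a_w=0$ and $N=j$, then $G=g_0+g_j$ and $g_j$ involves only $m,w$. The contribution has leading term $E_1$.

Consider the nonzero terms among $E_0$ and those named in the applicable case. Their least order is not divisible by $4$, so $G$ has no part of that order. The terms attaining it thus add up to a homogeneous part of $\Theta G$, and by (3) they must cancel.

Now $E_2$ has odd order, the other terms have even order, and $E_0$ has smaller order than $E_3$. So either $E_0+E_1=0$ or $E_1+E_3=0$. In the first case $\partial_mg_j$ is a multiple of $m^{j-1}$. In the second case $m\partial_mg_j$ is a constant multiple of $g_j$, so $g_j$ is a monomial in $m,w$. Both contradict (4). □

*Proof of Theorem 1.2.* The last assertion follows from the first: a linear symmetry conjugates each $s_i$ to a diagonal reflection, and so permutes the coordinate axes.

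For the first assertion, Lemma 3.2 leaves only $r=4,5$. We use induction on $L$, so the linear symmetries of $G_2,\dots,G_{L-1}$ may be assumed monomial. Suppose that $s'$ is a nondiagonal reflection of order $r$ preserving $F$. By Lemma 3.2, we may assume that its root lies in $A:=\operatorname{span}(e_1,e_2)$.

Let $\Gamma$ be the group generated by $s_1,s_2,s'$ on $A$. Since $s_1s_2$ is scalar on $A$, its projective image is octahedral for $r=4$ and icosahedral for $r=5$. The plane $A$, the span of the other coordinate vectors, and the identity map form an aligned splitting of $G_1$. We show that each splitting obtained from it by Lemma 3.4 is again aligned. This would give a splitting of $G_L$, the desired contradiction.

*Degree five.* The icosahedral group is perfect and contains a half-turn exchanging $[e_1]$ and $[e_2]$. Hence the commutator subgroup of $\Gamma$ contains an antidiagonal matrix $J$ of determinant one. Its eigenvalues are $\pm\sqrt{-1}$.

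Suppose that the splitting of $G_\ell$ is aligned and that $\varphi\circ J=J_\ell\circ\varphi$, where $J_\ell$ is monomial with eigenvalues $\pm\sqrt{-1}$. Taking fifth powers of the entries of $J_\ell$ preserves these eigenvalues. The next splitting $(A,B,\varphi)$ therefore satisfies $\varphi\circ J=J_{\ell+1}\circ\varphi$ for a linear map $J_{\ell+1}$ with the same eigenvalues.

Since $\varphi$ is surjective, $J_{\ell+1}\oplus\mathrm{id}_B$ is a symmetry of $G_{\ell+1}$, hence monomial. A cycle of length $c$ in a monomial matrix contributes all the $c$th roots of some number to the spectrum. Here the spectrum is $\sqrt{-1},-\sqrt{-1},1,\dots,1$. The only possible nontrivial cycle is thus a transposition carrying $\pm\sqrt{-1}$. So the splitting is aligned, $J_{\ell+1}$ is monomial, and the argument repeats.

*Degree four.* After rescaling $z_2$ and possibly inverting $s'$, we may write $z_1=y+x$ and $z_2=y-x$, with $s'$ acting as the map $\gamma$ of Lemma 3.6. Condition (a) of that lemma holds for $G_1$, with $m=x$ and $n=y$.

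Suppose that an aligned splitting satisfies (a), with $z_1=n+m$ and $z_2=n-m$. The next splitting has coordinates that pull back to

$$z_1^4-z_2^4=8mn(n^2+m^2),\qquad z_1^4+z_2^4=2(n^4+6n^2m^2+m^4),$$

so it satisfies (a) as well. After the first layer, both pulled-back coordinates are invariant under $s_1$ and $s_2$. If one were an eigenvector of $\gamma$, its zero set would be $\Gamma$-stable. Thus Lemma 3.3 gives (b). Lemma 3.6 applies, and the argument repeats. □

## 4. The fiber through a full-rank parameter

We now return to an arbitrary polynomial $\sigma$ of degree $r\ge3$ and allow biases. For a full-rank parameter with scalar output, put

$$G:=T_L\circ\sigma\circ\dots\circ T_2\circ\sigma .$$

The top-degree homogeneous part $F$ of $G$ is a nonzero multiple of the network form with the same weights. In particular, $F$ and $G$ are concise.

**Proposition 4.1** (The first layer)**.** *Assume that $\sigma$ is not affinely equivalent to $t^3$. Suppose that*

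$$G=G'\circ\tau\circ S,$$

*where $S$ is an affine automorphism, $\tau$ applies a polynomial $\tau_j$ of degree $r$ to the $j$th coordinate, and $G'$ is any polynomial. Then there are a permutation $\pi$ and affine automorphisms $\alpha_i,\beta_i$ of $\mathbb C$ such that*

$$(Sz)_{\pi(i)}=\alpha_i(z_i),\qquad \tau_{\pi(i)}\circ\alpha_i=\beta_i\circ\sigma .$$

*Proof.* Let $S_0$ be the linear part of $S$. The top-degree part of $G'\circ\tau$ is a polynomial in the $r$th powers of the coordinates. So $F$ is preserved by the reflections $S_0^{-1}s_jS_0$. We claim that these are diagonal, which makes $S_0$ monomial. For $r\ge4$ the claim is Theorem 1.2.

Let $r=3$, and suppose that $s':=S_0^{-1}s_jS_0$ is not diagonal. Lemma 3.2 gives a reflection $s:=s_i$ such that $\Gamma:=\langle s,s'\rangle$ is polyhedral on the plane $A$ spanned by their roots $e,v$. The group fixes the intersection $B$ of the two mirrors. Thus $(A,B,\mathrm{id})$ is a splitting of $F$. We show that it is degenerate, contrary to Proposition 3.5.

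Let $x,x'$ be the linear forms on $A$ defining the mirrors, with $x(e)=x'(v)=1$. Let $P$ be a coefficient of the inhomogeneous polynomial $G$ with respect to $A\oplus B$. Translate $A$ so as to center both cubics; this does not change top-degree parts. Then $P$ is a polynomial in $x^3+3cx$ and a linear form vanishing on $e$. It is also a polynomial in $x'^3+3c'x'$ and a linear form vanishing on $v$. The constants $c,c'$ do not depend on $P$, and $c\ne0$ because $\sigma$ is not equivalent to $t^3$.

Let $P_N$ be the top-degree part of $P$, and let $h$ be its part of degree $N-2$. Put

$$\delta:=x^{-1}\partial_e,\qquad\delta':=x'^{-1}\partial_v .$$

Expanding the two expressions for $P$ shows that $P_N$ is $\Gamma$-invariant, that $h-c\,\delta P_N$ is $s$-invariant, and that $h-c'\delta'P_N$ is $s'$-invariant.

Let $\Gamma$ act on functions and vector fields by pushforward, and let $\omega$ be the nontrivial eigenvalue of $s$ and $s'$. Then $s\delta=\omega^2\delta$ and $s'\delta'=\omega^2\delta'$. For $g:=s'^{-1}s$ we obtain

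$$gh-h=s'^{-1}(sh-s'h)=(1-\omega^{-2})\,(c\,g\delta-c'\delta')P_N .$$

Apply all powers of $g$ and add. The left side telescopes, so $P_N$ is annihilated by the vector field

$$\xi:=\sum_{k=0}^{\operatorname{ord}(g)-1}g^k(c\,\delta-c'\delta').$$

We check that $\xi$ has a pole along $x=0$, so that $\xi\ne0$. The eigenvalues of $g$ on $A$ are $\lambda$ and $\lambda^{-1}$, with $\lambda\ne1$.

If $g^k$ carried the mirror of $s'$ to that of $s$, then $g^ks'g^{-k}=s$, since both sides are unitary reflections with eigenvalue $\omega$. In an eigenbasis of $g$, the matrices $s$ and $s'$ would then have equal diagonal entries. But $s=s'g$ multiplies those entries by $\lambda^{\pm1}$. They would all vanish, contradicting $\operatorname{tr}s=1+\omega\ne0$. Hence no $g^k\delta'$ has a pole along $x=0$.

If $g^k$ preserves the mirror of $s$, then $g^k=\pm1$. Otherwise that mirror would be an eigenline of $g$, hence stable under the irreducible group $\Gamma$. Since $\pm1$ fix $\delta$, the polar part of $\xi$ along $x=0$ is a positive multiple of $c\,\delta$.

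Every nonzero coefficient of $F$ is one of the forms $P_N$. All of them are annihilated by the same nonzero vector field on a plane, so any two are algebraically dependent. This proves the claim.

It remains to compare the activations. Write $(Sz)_{\pi(i)}=\alpha_i(z_i)$, and put $\rho:=\tau_{\pi(i)}\circ\alpha_i$. Restricting $G$ to a general line parallel to $e_i$ gives $f\circ\sigma=f_1\circ\rho$, with $f$ and $f_1$ nonconstant.

We finish with a classical argument [11]. Composing on the left with affine maps, make $\sigma$ and $\rho$ monic with zero constant term. Then $f$ and $f_1$ have the same degree $k$ and the same leading coefficient. If $\sigma\ne\rho$, then $\sigma^k-\rho^k$ has degree greater than $r(k-1)$, and no other term can cancel it. Undoing the normalization gives $\rho=\beta_i\circ\sigma$. □

*Proof of Theorem 1.1.* Assume (2), so that $r\ge3$. Let $\theta$ be full-rank, and let $\theta'$ be any parameter of the same architecture with $p_{\theta'}=p_\theta$. Choose a linear functional $\lambda$ on the outputs such that $\lambda W_L$ has no zero entry. Then $\lambda p_\theta=G\circ T_1$, with $G$ as above.

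Since $G$ is concise, the directions along which $\lambda p_\theta$ is constant form exactly $\ker W_1$. This space has codimension $d_1$ and contains $\ker W_1'$. Hence the two kernels are equal, and $T_1'=S\circ T_1$ for an affine automorphism $S$.

As $T_1$ is surjective, Proposition 4.1 applies with all $\tau_j=\sigma$. After a replacement (1), we may therefore assume $T_1'=T_1$.

The map $\sigma\circ T_1$ is surjective, so $(T_2,\dots,T_L)$ and $(T_2',\dots,T_L')$ define the same vector-valued function. If $L=2$, the two affine maps are equal. Otherwise the first tuple is again full-rank, and induction on $L$ proves (1).

Conversely, affine equivalences of the activation can be absorbed into the maps $T_\ell$, preserving fibers, orbits, and full rank. Example 5.1 below shows that (1) fails for $t^2$ and for $t^3$. □

If $\sigma$, $\theta$, and $\theta'$ are real, so is each map $S$ in this proof. The symmetry relating the two parameters is then real.

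**Corollary 4.2** (Recovery of the activation)**.** *Let $\sigma$ have degree $r\geq 3$ and not be affinely equivalent to $t^3$, and let $\theta$ be full-rank. Suppose that a network of the same architecture computes $p_\theta$, with its own polynomial activation of degree $r$ at each neuron. Then all those activations are affinely equivalent to $\sigma$. Once the equivalences are absorbed into the affine maps, the network lies in the orbit of $\theta$.*

*Proof.* Proposition 4.1 allows arbitrary $\tau_j$ of degree $r$, so the same induction applies. □

The fibers in Theorem 1.1 are also reduced, by the following direct calculation.

**Proposition 4.3** (The differential)**.** *If $\deg\sigma\ge3$ and $\theta$ is full-rank, then the kernel of the differential of $\theta\mapsto p_\theta$ is the tangent space to the orbit of $\theta$.*

*Proof.* Let $\dot\theta$ lie in the kernel. Take $\lambda$ as above, and write $\lambda p_\theta=H(\sigma(z))$ with $z=T_1x$. Then every $\partial_iH$ is nonzero, and

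$$\sum_i\dot z_i\,\sigma'(z_i)\,(\partial_iH)(\sigma(z))+\dot H(\sigma(z))=0 .$$

Complete $z$ to affine coordinates $z_1,\dots,z_{d_0}$, and write $\dot z_i=\varepsilon_i+\sum_j\varepsilon_{ij}z_j$. The polynomial ring is free over $\mathbb C[\sigma(z_1),\dots,\sigma(z_{d_0})]$, with basis the monomials whose exponents are all less than $r$.

For $j\ne i$, the basis element $z_jz_i^{r-1}$ arises only from $z_j\sigma'(z_i)$, because $r\ge3$. Hence $\varepsilon_{ij}=0$. Comparing the positive powers of $z_i$ then shows that

$$(\varepsilon_i+\varepsilon_{ii}t)\,\sigma'(t)-r\varepsilon_{ii}\,\sigma(t)$$

is constant. So $\dot z_i$ is an infinitesimal affine symmetry of $\sigma$. Subtracting a vector tangent to the orbit makes $\dot T_1=0$, and induction on $L$ finishes the proof. □

## 5. Exceptional fibers and limitations

Both exceptions in Theorem 1.1 occur without biases.

**Example 5.1** (The square and the cube)**.** For $t^2$, the network $x_1^2+x_2^2$ is unchanged when its first layer is rotated.

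For $t^3$, let $\omega$ be a primitive cube root of unity. In the architecture $(3,3,2,1)$, take

$$W_1=I_3,\qquad W_2=\begin{bmatrix}1&\omega&\omega^2\\1&\omega^2&\omega\end{bmatrix},\qquad W_3=\begin{bmatrix}1&-1\end{bmatrix}.$$

This parameter is full-rank. Factoring the final difference of cubes gives

$$p=3(\omega-\omega^2)(x_1^3-x_2^3)(x_1^3-x_3^3)(x_2^3-x_3^3),$$

the equation of the classical dual Hesse arrangement.

Let $M:=(\omega^{jk})_{0\le j,k\le2}$. It permutes the nine forms $x_i-\omega^kx_j$ up to scalars. Indeed, in such a combination of two rows of $M$, one entry vanishes and the other two have ratio $-\omega$ or $-\omega^2$. Hence $p\circ M=\kappa p$ for some $\kappa\ne0$. The parameter $(M,W_2,\kappa^{-1}W_3)$ also computes $p$, and it lies in another orbit because $M$ is not monomial.

This cubic collision uses complex weights. We do not know whether two inequivalent real full-rank networks with activation $t^3$ can collide, and we do not classify the exceptional fibers of $t^2$ or $t^3$.

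Different layers may use different polynomials if all their degrees are at least six. In that range the proof needs only Lemmas 2.1, 3.1, and 3.2 and Section 4, none of which uses equality of the degrees. In lower degrees, Lemma 3.3 does use it, and mixing degrees can create collisions.

**Example 5.2** (Mixed degrees)**.** The octahedral form

$$x^{12}-33x^8y^4-33x^4y^8+y^{12}=(x^4+y^4)(x^8-34x^4y^4+y^8)$$

is a cubic with distinct roots in $x^4,y^4$. It is therefore a sum of two cubes of independent linear forms in $x^4,y^4$. So it is computed by a full-rank network of architecture $(2,2,2,1)$ with activations $t^4$ and $t^3$. The substitution $(x,y)\mapsto(x+y,x-y)$ multiplies it by a scalar, which gives an inequivalent first layer.

Some rank hypothesis is necessary for a bound independent of the width. If $r+2$ neurons with activation $t^r$ have preactivations in a two-dimensional space, their outputs are linearly dependent. The next weight matrix can then be changed without changing the function. Our proof uses full row rank at every step and says nothing about expanding layers.

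Finally, Graziani shows that a singular point of a monomial neurovariety that is realized by a network and lies outside the architectural degeneration locus has one of three causes: a rank drop of the differential, a disconnected fiber, or a failure of properness [6, Corollary 2.8]. For nonincreasing widths and a common degree $r\ge4$, Proposition 4.3 and Theorem 1.1 exclude the first two. We do not exclude the third.

## 6. Conclusion

The generic theorem of [1] covers all monomial degrees, but needs constant hidden width and as many outputs as hidden neurons. The theorems of [3, 9] cover every nondegenerate parameter, but need a degree quadratic in the width. For pyramidal networks with one polynomial activation, Theorem 1.1 shows that full rank alone guarantees identifiability, with any number of outputs. Up to affine equivalence, the only nonlinear exceptions are the square and the cube.

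The method suggests two further questions. One is whether the dual Hesse form accounts for all full-rank collisions of $t^3$. The other is whether reflection rigidity survives passage to limits of networks, which would decide the smoothness of the neurovariety at full-rank functions.
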